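\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the normal expansion for Bayesian jackknife empirical likelihood in complex surveys}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 4mm

\noindent{\bf Abstract}\quad
We give a short proof of the theorems of Shang and Chen on the local normal expansion of the jackknife pseudo-empirical likelihood posterior. One finite-sample inequality covers design weights, with or without auxiliary information, and calibration weights. One half of the inequality comes from evaluating the likelihood at the linear regression weights, and the other from $\log t\le t-1$. No Lagrange multiplier or convex hull argument is needed. We state the regularity conditions that the original proofs use but the original statements omit, and we show by example that the statements fail without them. The expansions are uniform on root-$n$ neighbourhoods and lead to normal approximation in total variation.

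\medskip
\noindent{\bf Keywords}\quad
Bayesian inference; Jackknife pseudo-value; Pseudo-empirical likelihood; Regression weight; Weak duality.

\section{Introduction}

Empirical likelihood \citep{Owen88,Owen90} scores a parameter value by how much the data must be reweighted to produce it. \citet{Chen99} and \citet{Wu06} adapted it to unequal probability sampling, and \citet{Jing09} adapted it to $U$-statistics through jackknife pseudo-values. \citet{Lazar03} used empirical likelihood in Bayes' formula. \citet{Rao10} did so for the survey version, and \citet{Cheng19} for the jackknife version. \citet{Shang23a,Shang23b} joined these lines of work. Theorems 3.1--3.3 of \citet{Shang23b} say that, near its mode, the resulting posterior looks like a normal density with the design-based variance.

Such results rest on a quadratic approximation to the log-likelihood. Shang and Chen follow Owen's route. One needs the Lagrange multiplier to exist, then bounds it, linearizes its equation, and substitutes the result into a Taylor expansion. With auxiliary information they do this for two maximization problems, and then block-diagonalize a moment matrix. \citet{Hjort09} instead assume a convex hull condition and compare the maximum of the dual function with that of a quadratic. \citet[Lemma 5.2]{Peng13} prove a convex hull criterion and turn Owen's steps into deterministic inequalities for equal weights; theirs is the closest statement to our Lemma \ref{lem}. \citet{Duchi21} and \citet{Namkoong26} avoid the multiplier by studying the set of all reweightings of small cost, for general divergences.

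Our quadratic approximation requires no information about an optimizer, primal or dual, or about the set of nearly optimal weights. We write down one explicit vector $z$. The factors $1+z_i$ give one bound, and the factors $1-z_i$ give the other. Neither device is new. The first is linear calibration \citep{Deville92}. Its scalar form is the affine tilt with which \citet{Ram26} bound the closely related statistic $\mathrm{KL}_{\inf}$ by a quadratic, and theirs is the closest argument to ours. The second is weak duality for the usual dual problem; see \citet{Hjort09} and \citet{Honda10}. What we add is the use of the same centred vector on both sides, for arbitrary positive weights and in any dimension. The linear terms then vanish exactly, and a single Taylor estimate settles both bounds.

Section 2 puts the three posteriors in a common form. Section 3 states the inequality and the theorems. Section 4 gives examples concerning the regularity conditions, and Section 5 concludes. The proofs are in the Appendix and rely on none of the cited results.

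\section{Methodology}

A sample $s$ of fixed size $n$ is drawn from $N$ units. Unit $i$ carries a response $y_i$ and an auxiliary vector $x_i$ of fixed dimension, whose population mean $\bar X$ is known. Limits are taken along a sequence of populations and designs with $n\to\infty$. Sums and maxima over $i$ run through $s$.

Let $T_n$ be the $U$-statistic with a kernel $h$ of fixed degree $q$, that is, the average of $h$ over the $q$-element subsets of $s$. Let $T_{n-1}^{(-i)}$ be the same average with unit $i$ removed. The pseudo-values are
\[
\hat v_i=nT_n-(n-1)T_{n-1}^{(-i)}.
\]

Each posterior is specified by weights $a_i>0$ with $\sum a_i=1$, vectors $u_i$, an affine function $\mu(\theta)$, and a scale $k>0$. Call $p$ \emph{feasible} for $\theta$ if $p_i>0$, $\sum p_i=1$ and $\sum p_iu_i=\mu(\theta)$. Put
\begin{equation}\label{D}
D(\theta)=\inf\Big\{\sum a_i\log\frac{a_i}{p_i}:\ p\text{ feasible for }\theta\Big\},\qquad \inf\emptyset=\infty .
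\end{equation}
The profile of the log-likelihood $k\sum a_i\log p_i$ is $-kD(\theta)$ plus a constant. The flat prior therefore gives the posterior
\begin{equation}\label{post}
\pi(\theta\mid s)\propto\exp\{-kD(\theta)\}.
\end{equation}
Substituting the optimizer $p_i=a_i/[1+\lambda^\T\{u_i-\mu(\theta)\}]$ in \eqref{D} gives the multiplier form displayed by \citet{Shang23b}, which we shall not use. The function $D$ is convex, because $-\log$ is convex and a mixture of feasible vectors is feasible for the same mixture of parameter values. Throughout,
\[
\bar u=\sum a_iu_i,\qquad \hat\Sigma=\sum a_i(u_i-\bar u)(u_i-\bar u)^\T .
\]

In each case below $k=S^2/V$, where $S^2$ is a unit-level variance and $V$ is a design variance. We also allow an estimated scale, $k=\{1+o_p(1)\}S^2/V$.

\subsection{The posterior with basic design weights}

Let $d_i=1/P(i\in s)$ and $a_i=d_i/\sum d_j$, and write $V_p$ for variance under the design. Without auxiliary information, take $u_i=\hat v_i$ and $\mu(\theta)=\theta$, and call the posterior $\pi_1$. Set
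\[
\hat\theta=\sum a_i\hat v_i,\qquad \hat S^2=\sum a_i(\hat v_i-\hat\theta)^2,\qquad S^2=S_v^2,\qquad V=V_p(\hat\theta),
\]
where $S_v^2$ is the population variance assigned to the pseudo-values in the design effect. Thus $k$ is the effective sample size $n^*$.

With auxiliary information, take $u_i=(\hat v_i,x_i^\T)^\T$ and $\mu(\theta)=(\theta,\bar X^\T)^\T$, and call the posterior $\pi_2$. Its mode is $\tilde\theta=\sum\tilde p_i\hat v_i$, where $\tilde p$ maximizes $\sum a_i\log p_i$ over positive probability vectors with $\sum p_ix_i=\bar X$. Partition $\hat\Sigma$ according to $(\hat v,x)$ and set
\[
\hat B=\hat\Sigma_{xx}^{-1}\hat\Sigma_{xv},\qquad
\hat S^2=\hat\Sigma_{vv}-\hat\Sigma_{vx}\hat B,\qquad S^2=S_r^2,\qquad V=V_p(\hat V_{GR}).
\]
Here $S_r^2$ is the population residual variance from regressing the pseudo-values on $x$, and $\hat V_{GR}$ is the generalized regression estimator.

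\subsection{The posterior with calibration weights}

Given calibration weights $w_i>0$, take $a_i=w_i/\sum w_j$, $u_i=\hat v_i$ and $\mu(\theta)=\theta$, and call the posterior $\pi_3$. Set
\[
\breve\theta=\sum a_i\hat v_i,\qquad \hat S^2=\sum a_i(\hat v_i-\breve\theta)^2,\qquad S^2=S_v^2,\qquad V=V_p(\hat V_{GR}).
\]
Now $k$ is the scale factor $m$ of \citet{Shang23b}. In keeping with their choices of $n^*$ and $m$, the design-based variance of $\tilde\theta$ and of $\breve\theta$ means the linearization variance $V_p(\hat V_{GR})$.

\section{Main results}

The three theorems follow from one inequality, which holds for every sample.

\begin{lem}\label{lem}
Suppose that $\hat\Sigma$ is invertible. Given $\theta$, put $\delta=\mu(\theta)-\bar u$ and
\[
Q(\theta)=\delta^\T\hat\Sigma^{-1}\delta,\qquad
z_i=\delta^\T\hat\Sigma^{-1}(u_i-\bar u),\qquad
\varepsilon(\theta)=\max_i|z_i| .
\]
If $\varepsilon(\theta)\le1/2$, then a feasible vector exists and
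\[
\big|D(\theta)-\tfrac12Q(\theta)\big|\le\varepsilon(\theta)\,Q(\theta).
\]
\end{lem}

We say that $\pi$ has the \emph{normal expansion at $\theta^*$ with variance $V$} if, for every fixed $K>0$,
\begin{equation}\label{exp}
\pi(\theta\mid s)=\pi(\theta^*\mid s)\exp\Big\{-\frac{(\theta-\theta^*)^2}{2V}+o_p(1)\Big\}
\end{equation}
uniformly in $|\theta-\theta^*|\le Kn^{-1/2}$. By uniformity, \eqref{exp} then holds for every random $\theta=\theta^*+O_p(n^{-1/2})$. This is the conclusion stated by \citet{Shang23b}, whose numbering of theorems and of conditions (C1)--(C4) we keep.

\subsection{The expansion without auxiliary population information}

We use two conditions.

\medskip
\noindent{\bf (C1)}\quad $\max_{i_1,\dots,i_q\in s}|h(y_{i_1},\dots,y_{i_q})|=o_p(n^{1/2})$.

\smallskip
\noindent{\bf (R1)}\quad $1/S^2=O_p(1)$, \ $\hat S^2/S^2\to_p1$, \ and \ $k=O_p(n)$.
\medskip

Condition (R1) is absent from the original statements, but the original proofs use all three parts. They treat the weighted second moment as an estimator of $S_v^2$, they divide by it as a quantity of order one, and they count a remainder $o_p(k/n)$ as $o_p(1)$. Their second moment has a different centre, which changes it by $O_p(n^{-1})$ under their assumptions. The consistency requirement is written out in the appendix of \citet{Shang23a}. Section 4 shows that the theorem is false if any one of the three parts is deleted.

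\begin{thm}\label{thm1}
Under {\rm(C1)} and {\rm(R1)}, the posterior $\pi_1$ has the normal expansion at $\hat\theta$ with variance $V_p(\hat\theta)$.
\end{thm}

\subsection{The expansion with auxiliary population information}

For $\pi_2$ we add two conditions, in which $\hat X=\sum a_ix_i$.

\medskip
\noindent{\bf (C3)}\quad $\max_i\|x_i\|=o_p(n^{1/2})$.

\smallskip
\noindent{\bf (R2)}\quad $\hat X-\bar X=O_p(n^{-1/2})$, \ $\hat\Sigma=O_p(1)$, \ and \ $\hat\Sigma^{-1}=O_p(1)$.
\medskip

The last requirement includes invertibility with probability tending to one. Condition (R2) also comes from the original proof. That proof obtains the first part from an assumed central limit theorem for the Horvitz--Thompson estimator of $\bar X$. It also replaces the weighted moment matrix by a nonsingular population counterpart. Of this we keep only the two bounds in (R2) and the consistency of $\hat S^2$ in (R1).

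\begin{thm}\label{thm2}
Under {\rm(C1)}, {\rm(C3)}, {\rm(R1)} and {\rm(R2)}, the estimator $\tilde\theta$ exists with probability tending to one, and $\pi_2$ has the normal expansion at $\tilde\theta$ with variance $V_p(\hat V_{GR})$.
\end{thm}

\begin{thm}\label{thm3}
Under {\rm(C1)} and {\rm(R1)}, the posterior $\pi_3$ has the normal expansion at $\breve\theta$ with variance $V_p(\hat V_{GR})$.
\end{thm}

The original conditions (C2) and (C4) require $N^{-1}\sum d_i$ and $N^{-1}\sum w_i$ to equal $1+O_p(n^{-1/2})$. We do not use them, although (C2) helps in checking (R2).

Since (R1) gives $1/V=O_p(n)$, the variance in each theorem may be replaced by any quantity whose ratio to $V$ tends to one in probability. In Theorems \ref{thm1} and \ref{thm3} this includes the plug-in variance $k^{-1}\sum a_i(\hat v_i-\theta)^2$ that arises in the original appendix.

The local statements also have a global consequence.

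\begin{cor}\label{cor}
In any of Theorems \ref{thm1}--\ref{thm3}, let $\theta^*$ be the centre and suppose that $V=O_p(n^{-1})$. Then the total variation distance between the posterior law of $(\theta-\theta^*)/V^{1/2}$ and the standard normal law tends to zero in probability.
\end{cor}

\section{Examples}

These examples explain why (R1) and (R2) are stated; the proofs do not depend on them. In each, $h(y)=y$, so that $\hat v_i=y_i$. The inclusion probabilities are equal, and (C1) and (C2) hold. Each of the first three examples violates exactly one part of (R1).

\subsection*{Example 4.1: vanishing variance}
Use simple random sampling from $N=2n^2$ units, half with $y_i=1/n$ and half with $y_i=-1/n$. For $n>4$ the posterior is zero at $\hat\theta+n^{-1/2}$, so \eqref{exp} fails.

\subsection*{Example 4.2: inconsistent variance estimate}
Use simple random sampling from $N=2n^2+1$ units. Let $n^2$ units have value $1$, let $n^2$ have value $-1$, and let the last have value $N^{1/2}$. The last unit is missed with probability tending to one. Hence $\hat S^2\to_p1$, whereas $S_v^2=2$, $V\sim2/n$ and $k\sim n$. By Lemma \ref{lem}, the log posterior ratio of $\hat\theta+n^{-1/2}$ to $\hat\theta$ tends to $-1/2$ in probability. The expansion \eqref{exp} would give $-1/4$.

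\subsection*{Example 4.3: effective sample size of larger order than $n$}
Let $n$ be even, and draw one unit at random from each of $n$ pairs. The first pair has values $1$ and $-1$. For $j\ge2$, both units of pair $j$ have value $(-1)^j$. Then $V=n^{-2}$ and $S_v^2\ge1$, so $k\ge1/V$. With probability $1/2$ we have $\hat\theta=0$, and then, for $|\theta|<1$,
\[
D(\theta)=-\tfrac12\log(1-\theta^2)\ge\theta^2/2+\theta^4/4 .
\]
On this event the remainder in \eqref{exp} at $\theta=n^{-1/2}$ is at most $-1/4$.

\subsection*{Example 4.4: an unattainable auxiliary mean}
Take the design of Example 4.2 and any bounded responses. Let $x_i$ equal $1$, $-1$ and $2N$ on the three groups of units. Then (C3) holds and $\bar X=2$. With probability tending to one, no $\theta$ has a feasible vector and $\pi_2$ is undefined.

\section{Conclusion}

The normal expansions of \citet{Shang23b} reduce to Lemma \ref{lem}. In the two scalar cases the lemma applies by substitution. With auxiliary information one also completes a square and uses convexity. The existence, bound and linearization of the multiplier all drop out, as does the separate expansion of a second maximization problem.

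Like the original theorems, these results describe the shape of the posterior about its mode. Frequentist coverage of credible intervals further requires a central limit theorem for the mode about the population parameter, which is a separate question.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
We drop the argument $\theta$. By construction, $\sum a_iz_i=0$ and $\sum a_iz_i^2=Q$. Since $|\log(1+t)-t+t^2/2|\le|t|^3$ for $|t|\le1/2$, we have for either sign
\begin{equation}\label{taylor}
\Big|\sum a_i\log(1\pm z_i)+\tfrac12Q\Big|\le\varepsilon Q .
\end{equation}
The numbers $p_i=a_i(1+z_i)$ are positive, sum to one, and satisfy $\sum p_i(u_i-\bar u)=\hat\Sigma\hat\Sigma^{-1}\delta=\delta$. They are therefore feasible, and
\[
D\le-\sum a_i\log(1+z_i)\le\tfrac12Q+\varepsilon Q .
\]
Conversely, every feasible $p$ has $\sum p_iz_i=Q$. So $\log t\le t-1$ gives
\[
\sum a_i\log\frac{p_i(1-z_i)}{a_i}\le\sum p_i(1-z_i)-1=-Q .
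\]
Hence $D\ge Q+\sum a_i\log(1-z_i)\ge\tfrac12Q-\varepsilon Q$, by \eqref{taylor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $H_i$ be the average of $h$ over the $q$-element subsets of $s$ that contain $i$. These make up a fraction $q/n$ of all such subsets, so $nT_n=qH_i+(n-q)T_{n-1}^{(-i)}$. Thus $\hat v_i=qH_i-(q-1)T_{n-1}^{(-i)}$, and (C1) gives
\begin{equation}\label{max}
\max_i|\hat v_i|=o_p(n^{1/2}).
\end{equation}
By (R1), $1/\hat S^2=O_p(1)$. Uniformly in $|\theta-\hat\theta|\le Kn^{-1/2}$, therefore,
\[
Q(\theta)=\frac{(\theta-\hat\theta)^2}{\hat S^2}=O_p(n^{-1}),\qquad
\varepsilon(\theta)\le\frac{2K\max_i|\hat v_i|}{n^{1/2}\hat S^2}=o_p(1).
\]
Lemma \ref{lem} gives $D(\hat\theta)=0$ and, uniformly on the same range,
\begin{equation}\label{quad}
D(\theta)-D(\hat\theta)=\frac{(\theta-\hat\theta)^2}{2\hat S^2}+o_p(n^{-1}).
\end{equation}
Multiply by $-k$. By (R1), $k=O_p(n)$ and $k/\hat S^2=1/V+o_p(n)$, so \eqref{post} yields \eqref{exp}.
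\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\theta_0=\sum a_i\hat v_i+\hat B^\T(\bar X-\hat X)$ be the regression estimator with estimated coefficient. Completing the square in $Q$ gives
\[
Q(\theta)=Q(\theta_0)+(\theta-\theta_0)^2/\hat S^2 .
\]
By (R2), $\hat B$, $\hat S^2$ and $1/\hat S^2$ are $O_p(1)$, and $\mu(\theta)-\bar u=O_p(n^{-1/2})$ uniformly in $|\theta-\theta_0|\le(K+1)n^{-1/2}$. By \eqref{max} and (C3), $\max_i\|u_i-\bar u\|=o_p(n^{1/2})$. So again $Q(\theta)=O_p(n^{-1})$ and $\varepsilon(\theta)=o_p(1)$, and Lemma \ref{lem} gives, uniformly on this range,
\begin{equation}\label{quad2}
D(\theta)-D(\theta_0)=\frac{(\theta-\theta_0)^2}{2\hat S^2}+o_p(n^{-1}).
\end{equation}

In particular, $D(\theta_0)<\infty$ with probability tending to one. On that event $\prod p_i^{a_i}$ has a positive maximum on the compact set of probability vectors with $\sum p_ix_i=\bar X$. Thus $\tilde p$ exists, it is unique by strict concavity of the logarithm, and $\tilde\theta$ minimizes $D$.

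We move the centre by the standard convexity argument \citep[cf.][]{Hjort93}. Fix $c\in(0,1)$. By \eqref{quad2}, with probability tending to one, $D$ exceeds $D(\theta_0)$ at both points $\theta_0\pm cn^{-1/2}$. As $D$ is convex, $\tilde\theta$ then lies between them. Hence $\tilde\theta-\theta_0=o_p(n^{-1/2})$. Subtracting from \eqref{quad2} its value at $\tilde\theta$ now gives \eqref{quad} with $\tilde\theta$ in place of $\hat\theta$, uniformly in $|\theta-\tilde\theta|\le Kn^{-1/2}$. Multiply by $-k$ as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Apart from (R1), the proof of Theorem \ref{thm1} uses no property of the weights except $a_i>0$ and $\sum a_i=1$. It applies unchanged with $a_i=w_i/\sum w_j$ and centre $\breve\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The function $g(t)=-k\{D(\theta^*+tV^{1/2})-D(\theta^*)\}$ is concave, and $g(0)=0$. By \eqref{exp} and $V=O_p(n^{-1})$, it tends in probability to $-t^2/2$, uniformly on bounded sets. With probability tending to one, $g(\pm1)\le-1/4$, and concavity then gives $g(t)\le-|t|/4$ for $|t|\ge1$. On this event, for each fixed $K\ge1$,
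\[
\int\big|e^{g(t)}-e^{-t^2/2}\big|\,dt\le o_p(1)+\int_{|t|>K}e^{-|t|/4}\,dt .
\]
Since $K$ is arbitrary, the left side is $o_p(1)$. In particular $\int e^{g}\to_p(2\pi)^{1/2}$. So the posterior density $e^g/\int e^g$ tends in probability to the standard normal density in $L^1$.
\end{proof}

\end{document}
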